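\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\def\EE{\mathsf E}\def\PP{\mathsf P}\def\R{\mathbb R}\def\LL{\mathbb L}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cO{\mathcal O}\def\cN{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}

\begin{document}
\title{\textbf{On long-dated swing options under mean reversion:\\ price, exercise boundaries and the critical load}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study undiscounted optimal multiple stopping with refracting period $\delta$ when the horizon $T$ is large and the number $n$ of rights is proportional to it. For a bounded Lipschitz payoff of a strictly mean-reverting jump-diffusion with non-degenerate additive noise, in any dimension, we find the price up to $o(\ln T)$ for almost every load $n/T$ below a saturation level. We then consider a put with compulsory exercise on an exponential Ornstein--Uhlenbeck price, with strike not above the level at which the drift of the price vanishes. Here the error is $O(1)$ at every load except possibly one critical value. The two exercise boundaries converge, and the limit of the upper one is finite exactly above the critical load. The exponents of this transition are explicit functions of $e^{2\kappa\delta}$, where $\kappa$ is the speed of mean reversion.
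\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 60J60, 35R35, 91G20.

\noindent\textbf{Key words:} optimal multiple stopping, swing options, mean reversion, free-boundary problems, critical exponents.

\section{Introduction}

The subject of this paper is optimal multiple stopping when both the horizon and the number of stopping times are large. Given a mean-reverting Markov process $Y$, a payoff $g$ and a refracting period $\delta>0$, we consider
\begin{equation}\label{eq:V}
V^{(n)}(T,y):=\sup\EE_y\Big[\sum_{i=1}^n g(Y_{\tau_i})\Big],
\end{equation}
where the stopping times satisfy $\tau_1\ge0$, $\tau_{i+1}\ge\tau_i+\delta$ and $\tau_n\le T$. This is the price of a swing option whose $n$ rights must all be used. We call $n/T\,$ the \emph{load} of the contract. The regime of a fixed load and a large $T$ is the natural one in energy markets, where a contract may run for a year and carry a hundred rights while the spot price reverts within days or weeks.

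De Angelis and Kitapbayev \cite{DK} solved the discounted version of \eqref{eq:V} for a put in the Black--Scholes model. They discovered a second exercise boundary above the strike, at which the holder gives up a right for nothing. Their solution is recursive: the boundaries for $n$ rights are found only after those for $1,\dots,n-1$ rights. The same is true of the recent results of Ano \cite{Ano1,Ano2} on optional rights. These descriptions do not show what happens when $n$ and $T$ are large. In particular, they do not say whether the upper boundary affects a positive fraction of the rights.

We show that for long contracts the recursion can be replaced by a family of stationary problems with one parameter. Let $\Phi(\lambda)$ be the best long-run average gain of a holder who has unlimited rights and pays a fee $\lambda$ for each exercise, and let $\Lambda(\rho)=\inf_\lambda\{\Phi(\lambda)+\lambda\rho\}$. Theorem \ref{thm:price} states that, for $n=\rho T+O(\sqrt T)$,
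\begin{equation}\label{eq:intro}
V^{(n)}(T,y)=T\Lambda(n/T)+\tfrac12\Sigma^2\Lambda''(\rho)\ln T+o(\ln T),
\end{equation}
where $\Sigma^2$ is the asymptotic variance of the number of exercises under the optimal stationary rule. This holds for bounded Lipschitz payoffs, for the multi-factor jump-diffusions of Assumption \ref{ass:1}, and for almost every $\rho$ below a saturation level $\bar\rho$. When $\Lambda'(\rho)>0$ it also covers the contract of Carmona and Touzi \cite{CT}, in which rights may lapse.

We can say much more about the put on an exponential Ornstein--Uhlenbeck price, provided the strike does not exceed the level at which the drift of the price vanishes. This includes a strike equal to the long-run mean price. Then $\bar\rho=1/\delta$ and there is a \emph{critical load} $\rho_c\in(0,1/\delta)$. At every other load in $(0,1/\delta)$ the error in \eqref{eq:intro} is $O(1)$, and an explicit rule loses only a bounded amount however many rights there are (Theorem \ref{thm:put}). The two finite-horizon boundaries converge, and the upper one has a finite limit if and only if $\rho>\rho_c$ (Theorem \ref{thm:bdry}). With $q=e^{2\kappa\delta}$, as $\rho\downarrow\rho_c$ the rate at which rights are given up and the cost of the obligation per unit time are respectively
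\[
(\rho-\rho_c)^{\max\{1,\,q-1\}+o(1)}\qquad\text{and}\qquad(\rho-\rho_c)^{\max\{2,\,q/(q-1)\}+o(1)} .
\]
At $\rho_c$ itself the logarithm in \eqref{eq:intro} is present if $q>2$ and disappears if $q<2$ (Theorem \ref{thm:crit}). We do not obtain the expansion at $\rho_c$ when $q=2$, and we do not treat discounting or seasonality.

The main difficulty lies in the upper bound in \eqref{eq:intro}. The logarithm is the cost of correcting random fluctuations in the number of exercises, so we must rule out that a cheap change of strategy reduces those fluctuations. Because of the refracting period each decision displaces the later ones, and in general the shape of the exercise region is unknown. We use the fact that strategies form a lattice on which the loss is modular. This turns the curvature of $\Phi$, which concerns only expected counts, into an $L^1$ estimate for the counts of all nearly optimal strategies (Lemma \ref{lem:exchange}).

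Section \ref{sec:form} reviews related work and sets up the model. Section \ref{sec:price} proves \eqref{eq:intro}, and Section \ref{sec:put} deals with the put. Three technical proofs are in the appendix.

\section{Formulation of the problem and background material}\label{sec:form}

\subsection{An overview of related work}

The reduction of a swing option to a sequence of single stopping problems is in \cite{CT}; see also \cite{Ben}. Perpetual discounted contracts are solved in \cite{CT,CD}. Finite-horizon boundaries are analysed in \cite{DK} for compulsory rights. For optional rights they are analysed in \cite{Ano1} in the Black--Scholes model, and in \cite{Ano2} for one-dimensional diffusions under a single-crossing condition. Mean-reverting models such as that of Schwartz \cite{Sch} are treated numerically in \cite{JRT,HHK}. We know of no earlier second-order expansion, or limit theorem for the boundaries, at a fixed load.

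Logarithmic terms are familiar in resource allocation with independent arrivals and no refraction. The order $\ln T$ is due to Lueker \cite{Lue}. For the multisecretary problem with uniform values, the coefficient $\rho(1-\rho)/2$, which is the analogue of the one in \eqref{eq:intro}, is visible in an identity of Bray \cite{Bray}. Our lower bound uses the re-solving idea of that literature \cite{Jas,Bray}. Wang and Wang \cite{WW} proved that re-solving has bounded loss in a pricing model. Chen \cite{Chen} studies re-solving with an endogenous Markov state and a stationary linear programme.

We also use martingale multipliers for a volume constraint, as in \cite{BD}, the lattice argument of Topkis \cite{Top}, and the vanishing discount method of ergodic impulse control \cite{Rob}.

\subsection{Formulation of the problem}

\begin{ass}\label{ass:1}
The payoff $g:\R^d\to\R$ is bounded and Lipschitz, and
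\[
dY_t=\beta(Y_t)\,dt+\sigma\,dB_t+dZ_t .
\]
Here $B$ is a $d$-dimensional Brownian motion, $\sigma$ is an invertible matrix, and $Z$ is an independent compound Poisson process, possibly zero, with square-integrable jumps. The drift is Lipschitz and $\langle\beta(x)-\beta(y),x-y\rangle\le-\kappa|x-y|^2$ for some $\kappa>0$.
\end{ass}

This assumption is in force throughout, and $P_t$ denotes the semigroup of $Y$. Solutions driven by the same noise satisfy $|Y^x_t-Y^y_t|\le e^{-\kappa t}|x-y|$. Moreover $\sup_t\EE_y|Y_t|^2<\infty$, and $Y_t$ has full support for $t>0$. The filtration $(\cF_t)$ also reveals two independent uniform variables at each date $i\delta$. Conditioning on them shows that they do not change any price.

A \emph{strategy} is a sequence of $[0,\infty]$-valued stopping times with $\tau_{i+1}\ge\tau_i+\delta$. Its \emph{residual} at time $t$ is $r_t=(\tau+\delta-t)^+$, where $\tau$ is the last exercise strictly before $t$; we put $r_t=0$ if there is none. The holder is \emph{free} when $r_t=0$. The \emph{rule} of a closed set $\cD$ exercises whenever the holder is free and $Y\in\cD$.

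We write $V^{(m,n)}(T,y)$ for the price when between $m$ and $n$ exercises must be made in $[0,T]$, so that $V^{(n)}=V^{(n,n)}$. Define
\[
\Phi(\lambda):=\sup\,\limsup_{T\to\infty}\frac1T\EE_y\sum_{\tau_i\le T}\big(g(Y_{\tau_i})-\lambda\big),\qquad
\Lambda(\rho):=\inf_{\lambda\in\R}\{\Phi(\lambda)+\lambda\rho\},
\]
with the supremum over all strategies. The function $\Phi$ is convex with slopes in $[-1/\delta,0]$, and $\Lambda$ is finite and concave on $[0,1/\delta]$. The \emph{saturation level} is
\[
\bar\rho:=\inf\{\rho\ge0:\Lambda\text{ is affine on }[\rho,1/\delta]\}.
\]
The starting point $y$ is fixed. Constants $C$ may change from line to line but do not depend on $T$, $n$ or the strategy.

\subsection{Background material on regeneration}\label{sec:regen}

We use Nummelin's splitting \cite{Num}, in the retrospective form of \cite{MTY}. Fix a closed ball $\cO$. Let $\cO'$ be the concentric ball of half the radius and $\nu$ the uniform law on $\cO'$. Let $\Pi^\cO(y,\cdot)$ be the law of $Y_\delta$ restricted to the event that $Y$ stays in $\cO$ during $[0,\delta]$. By ellipticity, $\Pi^\cO(y,\cdot)\ge p\,\nu$ for some $p>0$ and all $y\in\cO'$.

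If $Y_{(i-1)\delta}\in\cO'$ and $Y$ stays in $\cO$ during $[(i-1)\delta,i\delta]$, we \emph{mark} the date $i\delta$ with probability $p\,\big(d\nu/d\Pi^\cO(Y_{(i-1)\delta},\cdot)\big)(Y_{i\delta})$, using the first uniform variable. Let $\Theta_0<\Theta_1<\dots$ be the marked dates. \emph{Cycle} $j$ is the interval $[\Theta_j,\Theta_{j+1})$, and its length is $\theta_j\ge\delta$. Let $\cG_j$ be generated by $\Theta_j$ and everything observed up to time $\Theta_j-\delta$, and write $\EE_j=\EE[\,\cdot\,|\cG_j]$. Then:
\begin{itemize}
\item[(R1)] $Y\in\cO$ on $[\Theta_j-\delta,\Theta_j]$, and $\cG_j\subset\cF_{\Theta_j}\subset\cG_{j+1}$.
\item[(R2)] Given $\cG_j$, the path and the marks after $\Theta_j$ are distributed as under $\PP_\nu$.
\item[(R3)] $\Theta_0$ and $\theta_j$ have a finite exponential moment. We put $\mu:=\EE\theta_j$.
\end{itemize}
Property (R3) follows from full support and the drift condition $\EE_y|Y_\delta|\le e^{-\kappa\delta}|y|+C$; see \cite[Ch.~15]{MT}.

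By (R1), the rule of any closed set disjoint from $\cO$ is free at every $\Theta_j$. Its number of exercises and its payoff in cycle $j$ are $\cG_{j+1}$-measurable and independent of $\cG_j$. Its long-run rates are therefore the cycle means divided by $\mu$.

\section{Solution to the problem}

\subsection{The price of a long-dated contract}\label{sec:price}

We first solve the stationary problem. We then estimate what an arbitrary strategy loses over one cycle, and finally add up the losses.

\subsubsection{The stationary problem}

The next proposition is proved in the appendix.

\begin{prop}\label{prop:stat}
For each $\lambda$ there is a function $h=h_\lambda$, Lipschitz uniformly in $\lambda$ and with $h(0)=0$, such that, with $\Phi=\Phi(\lambda)$:
\begin{itemize}
\item[(a)] $u=u_\lambda:=h-(g-\lambda-\delta\Phi+P_\delta h)\ge0$;
\item[(b)] $h(Y_t)-\Phi t$ is a supermartingale, and it is a martingale up to the first entry into $\cD_\lambda:=\{u=0\}$.
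\end{itemize}
Properties (a) and (b) are preserved under locally uniform limits of $(\lambda,\Phi,h)$. For every strategy the process
\begin{equation}\label{eq:M}
M_t:=\sum_{\tau_i<t}(g-\lambda+u)(Y_{\tau_i})-\Phi\,(t+r_t)+P_{r_t}h(Y_t)
\end{equation}
is a supermartingale. It is a martingale for the rule $\pi_\lambda$ of $\cD_\lambda$, and this rule attains $\Phi(\lambda)$.
\end{prop}

Optional sampling applies to $M$ at marked dates, because $\EE[|Y_t|;\Theta_j>t]\to0$. Put $\cC_\lambda:=\{u_\lambda>0\}$.

\begin{lemma}\label{lem:cont}
If $\cC_\lambda\neq\emptyset$, then $h_{\lambda+z}\to h_\lambda$ and $u_{\lambda+z}\to u_\lambda$ locally uniformly as $z\to0$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem it suffices to show that any Lipschitz $\tilde h$ satisfying (a) and (b) differs from $h$ by a constant. Follow $\pi_\lambda$ and subtract the two processes \eqref{eq:M}. This gives $(\tilde h-h)(x)\ge\EE_x(\tilde h-h)(Y_\zeta)$ for each of the two stopping times $\zeta$ below, at which the holder is free.

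Choose $\cO\subset\cC_\lambda$ and $\zeta=\Theta_0$. Then $\tilde h-h\ge\nu(\tilde h-h)$ everywhere, so $\tilde h-h$ attains its minimum. Now start from a minimiser and take $\zeta=\delta+\tau_1 I(\tau_1<\delta)$. Since $Y_\zeta$ has full support, $\tilde h-h$ is constant.
\end{proof}

For the rest of Section \ref{sec:price} we fix $\rho\in(0,\bar\rho)$ at which $\Lambda$ is differentiable. We put $\lambda=\Lambda'(\rho)$ and $\Phi=\Phi(\lambda)$, so that $\Lambda(\rho)=\Phi+\lambda\rho$. The non-negative convex functions
\[
\varphi(z):=\Phi(\lambda+z)-\Phi+\rho z,\qquad\psi(x):=\Lambda(\rho)+\lambda x-\Lambda(\rho+x)
\]
satisfy $\psi(x)=\sup_z\{-zx-\varphi(z)\}$ and $\varphi(z)=\sup_x\{-zx-\psi(x)\}$. Hence, for $a>0$,
\begin{equation}\label{eq:dual}
\psi(x)=\tfrac a2x^2+o(x^2)\quad\Longleftrightarrow\quad\varphi(z)=\tfrac1{2a}z^2+o(z^2).
\end{equation}
The same equivalence holds with remainders of order $2+\alpha$. In both cases the reason is that, by convexity, the maximiser is at most a constant times the argument in absolute value.

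If $\cC_\lambda$ were empty, $\pi_\lambda$ would exercise at rate $1/\delta$. Then $\Lambda(1/\delta)=\Phi+\lambda/\delta$ and $\Lambda$ would be affine on $[\rho,1/\delta]$, contrary to $\rho<\bar\rho$. So by Lemma \ref{lem:cont} we can choose the ball $\cO$ and constants $c_0,\eta>0$ with
\begin{equation}\label{eq:ball}
u_{\lambda+z}\ge c_0\quad\text{on }\cO\quad\text{for all }|z|\le\eta .
\end{equation}

\subsubsection{The loss over one cycle}

A \emph{cycle strategy} for cycle $j$ consists of an $\cF_{\Theta_j}$-measurable initial residual $r_{\Theta_j}\in[0,\delta)$ and a strategy with no exercise before $\Theta_j+r_{\Theta_j}$. Every strategy induces one. Let $N_j\le\theta_j/\delta$ be its number of exercises in the cycle, let $R_j$ be their total payoff, and put $\tilde N_j:=N_j-\rho\theta_j$.

For $\pi_\lambda$ we write $N^*_j$ and $\xi_j$ in place of $N_j$ and $\tilde N_j$. With $\rho^*=\EE N_0^*/\mu$ we define
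\[
\Sigma^2:=\mu^{-1}\EE(N_0^*-\rho^*\theta_0)^2 .
\]
This is the variance in the central limit theorem for the number of exercises of $\pi_\lambda$, so it does not depend on $\cO$. By optimality, the exercise rate of $\pi_{\lambda+z}$ belongs to $-\partial\Phi(\lambda+z)$. In particular, if $\varphi(z)=O(z^2)$ then $\rho^*=\rho$, so $\EE_j\xi_j=0$ and $\EE_j\xi_j^2=\mu\Sigma^2$. In that case $\Sigma^2>0$, because $\xi_j=-\rho\delta$ on the event $\{\theta_j=\delta\}$, which has probability $p$.

\begin{lemma}\label{lem:cycle}
After decreasing $\eta$, there is a bounded function $Q$ on $\cO\times[0,\delta]$, with $Q(\cdot,0)=0$, that has the following property. For a cycle strategy put $Q_j=Q(Y_{\Theta_j},r_{\Theta_j})$ and define its \emph{loss}
\[
L_j:=\EE_j\big[\Phi\theta_j+\lambda N_j-R_j+Q_j-Q_{j+1}\big].
\]
Then $L_j=0$ for $\pi_\lambda$, and every cycle strategy satisfies
\begin{equation}\label{eq:cycle}
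L_j+z\,\EE_j\tilde N_j+\mu\varphi(z)\ge0\qquad\text{for all }|z|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_z(x,r):=P_rh_{\lambda+z}(x)-h_{\lambda+z}(x)-r\Phi(\lambda+z)$ and $Q:=\chi_0+\frac{c_0}2I(r>0)$. All these functions vanish at $r=0$. By Lemma \ref{lem:cont}, for small $\eta$,
\begin{equation}\label{eq:Q}
\chi_z\le Q\le\chi_z+c_0I(r>0)\quad\text{on }\cO\times[0,\delta].
\end{equation}
Apply \eqref{eq:M}, with $\lambda+z$ in place of $\lambda$, between $\Theta_j$ and $\Theta_{j+1}$, and take $\EE_j$. By (R2), the values of $h_{\lambda+z}(Y)$ at the two ends have the same conditional mean. If $r_{\Theta_{j+1}}>0$, then by (R1) an exercise took place in $\cO$ during the cycle, and \eqref{eq:ball} applies to it. Hence
\begin{multline*}
\EE_j\big[R_j-(\lambda+z)N_j-\Phi(\lambda+z)\theta_j+c_0I(r_{\Theta_{j+1}}>0)\\
+\chi_z(Y_{\Theta_{j+1}},r_{\Theta_{j+1}})-\chi_z(Y_{\Theta_j},r_{\Theta_j})\big]\le0 .
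\end{multline*}
Together with \eqref{eq:Q} this gives \eqref{eq:cycle}. For $\pi_\lambda$ and $z=0$, both residuals vanish and $M$ is a martingale, so $L_j=0$.
\end{proof}

The next lemma is the key estimate. It shows that a strategy with a small loss makes, with high probability, exactly as many exercises as $\pi_\lambda$.

\begin{lemma}\label{lem:exchange}
Suppose $\varphi(z)=O(z^2)$. For every cycle strategy, $e_j:=N_j-N_j^*$ satisfies
\[
\EE_j|e_j|\le C L_j^{1/2}\qquad\text{and}\qquad(\EE_je_j^2)^{1/2}\le C L_j^{1/8}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cycle}, $L_j\ge0$ and $|\EE_j\tilde N_j|\le L_j/z+Cz$ for $0<z\le\eta$. Since also $|\EE_j\tilde N_j|\le\mu/\delta$, we obtain
\begin{equation}\label{eq:mean}
|\EE_j\tilde N_j|\le CL_j^{1/2}\quad\text{for every cycle strategy.}
\end{equation}
Let $(\tau_i)$ and $(\tau_i^*)$ be the exercise times, from $\Theta_j$ onwards, of the given strategy and of $\pi_\lambda$. Then $(\tau_i\wedge\tau_i^*)$ is a cycle strategy with initial residual $0$, and $(\tau_i\vee\tau_i^*)$ is one with the given initial residual. Their counts are $N_j^\wedge=\max(N_j,N_j^*)$ and $N_j^\vee=\min(N_j,N_j^*)$.

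Each of $N_j$, $R_j$ and
\[
Q_{j+1}=\sum_{\tau_i<\Theta_{j+1}}Q\big(Y_{\Theta_{j+1}},(\tau_i+\delta-\Theta_{j+1})^+\big)
\]
is a sum over exercise times. The new pair of strategies has the same exercise times as the old pair, counted with multiplicity. Therefore the new losses satisfy $L_j^\wedge+L_j^\vee=L_j+0$. Both are non-negative, so both are at most $L_j$. By \eqref{eq:mean},
\[
\EE_j|e_j|=\EE_j\tilde N_j^\wedge-\EE_j\tilde N_j^\vee\le CL_j^{1/2}.
\]
The second bound follows from $(\EE_je_j^2)^2\le\EE_j|e_j|\;\EE_j|e_j|^3$ and $|e_j|\le\theta_j/\delta$.
\end{proof}

\subsubsection{The expansion of the price}

Let $t_j:=T-\Theta_j$ be the time left at the start of cycle $j$. Both bounds use the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:sum}
Let $T\ge2$ and let $J$ be a $(\cG_j)$-stopping time with $t_j\ge1$ for $j<J$. Let $(x_j)_{j\le J}$ be adapted, with $|x_j|\le1$ and $|x_0|\le CT^{-1/2}$. Suppose that $\Delta_j=x_{j+1}-x_j$ satisfies $|\Delta_j|\le C\theta_j/t_j$ and $|\EE_j\Delta_j|\le Ct_j^{-2}$ for $j<J$. Then:
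\begin{itemize}
\item[(i)] $\EE\max\{x_j^4:j\le J,\ t_j\ge s\}\le Cs^{-2}$ for $s\ge1$, with $\max\emptyset=0$;
\item[(ii)] $\EE\sum_{j<J}\big(|x_j|^{2+\alpha}+|x_j|^\alpha t_j^{-1}+t_j^{-1-\alpha}\big)\le C_\alpha$ for $0<\alpha\le1$;
\item[(iii)] $\EE t_J^-\le C$ and $\EE\sum_{j<J}\mu/t_j=\ln T-\EE\ln(t_J\vee1)+O(1)$;
\item[(iv)] if $t_j^2\,\EE_j\Delta_j^2\le\mu\omega+C(|x_j|^{1/4}+t_j^{-1/4})$ for $j<J$, where $\omega\ge0$ is constant, then $\EE\sum_{j<J}\mu x_j^2\le\omega\ln T+C$.
\end{itemize}
\end{lemma}

\begin{prop}\label{prop:upper}
Suppose $\varphi(z)\le\frac1{2a}z^2+C|z|^{2+\alpha}$ near $0$, with $a>0$ and $0<\alpha\le1$. Then
\[
V^{(n)}(T,y)\le\Phi T+\lambda n-\tfrac12a\Sigma^2\ln T+C .
\]
The same bound holds for $V^{(0,n)}$ if $\lambda>0$, and for $V^{(n,\infty)}$ if $\lambda<0$.
\end{prop}

\begin{proof}
\emph{Step 1}. We construct a martingale perturbation of the fee that does not depend on the strategy. Take $\eta\le1/2$, and also $2\eta<|\lambda|$ if $\lambda\ne0$. Put $\hat\xi_j=\xi_jI(\theta_j\le\sqrt{t_j})$, $z_0=0$ and
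\[
z_{j+1}-z_j=\Delta_j:=\frac a{t_j}\big(\hat\xi_j-\EE_j\hat\xi_j\big)\quad\text{for }j<J:=\min\{j:|z_j|>\eta\text{ or }t_j<t_*\}.
\]
Set $\Delta_j=0$ for $j\ge J$. The constant $t_*\ge1$ is chosen so large that $|\Delta_j|\le\eta$. Then $z$ is a $(\cG_j)$-martingale bounded by $2\eta$, and Lemma \ref{lem:sum} applies to it with $\omega=a^2\Sigma^2$. By (i), $\PP(t_J\ge s)\le Cs^{-2}$ for $s\ge t_*$. With (iii) this gives $\EE|t_J|\le C$.

\emph{Step 2}. Take an admissible strategy with no exercise after $T$. Let $R$ be its total payoff and $N$ its total number of exercises. Then $R$, $N$ and $T$ differ from $\sum_{j<J}R_j$, $\sum_{j<J}N_j$ and $\sum_{j<J}\theta_j$ by at most $C(1+\Theta_0+|t_J|)$. The terms $Q_j$ telescope, so
\begin{equation}\label{eq:total}
\EE R=\Phi T+\lambda\EE N-\EE\sum_{j<J}L_j+O(1).
\end{equation}
Next, $\tilde N_j=\xi_j+e_j$ is $\cG_{j+2}$-measurable and $\xi_j$ is $\cG_{j+1}$-measurable. The martingale property of $z$ therefore gives
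\[
\EE\big[z_J(N-\rho T)\big]=\EE\sum_{j<J}\big[z_j\tilde N_j+\Delta_j\xi_j+(\Delta_j+\Delta_{j+1})e_j\big]+O(1).
\]
For each of the three contracts we have $(\lambda+z_J)(N-n)\le0$. As $\EE z_J=0$, it follows that $\lambda\EE N+\EE[z_J(N-\rho T)]\le\lambda n$. Put $L_j':=L_j+z_j\EE_j\tilde N_j+\mu\varphi(z_j)$, which is non-negative for $j<J$ by \eqref{eq:cycle}. Combining these relations,
\begin{equation}\label{eq:dualbound}
\EE R\le\Phi T+\lambda n+\EE\sum_{j<J}\big[\mu\varphi(z_j)-\Delta_j\xi_j\big]-\EE\sum_{j<J}\big[L_j'+(\Delta_j+\Delta_{j+1})e_j\big]+C .
\end{equation}

\emph{Step 3}. By (ii) and (iv), $\EE\sum_{j<J}\mu\varphi(z_j)\le\frac12a\Sigma^2\ln T+C$. Also $\EE_j[\Delta_j\xi_j]\ge a\mu\Sigma^2/t_j-Ct_j^{-2}$, so $\EE\sum_{j<J}\Delta_j\xi_j\ge a\Sigma^2\ln T-C$ by (ii) and (iii). The first sum in \eqref{eq:dualbound} thus contributes at most $-\frac12a\Sigma^2\ln T+C$.

If $\Delta_{j+1}\neq0$, then $t_{j+1}\ge1$ and so $1/t_{j+1}\le(1+\theta_j)/t_j$. Hence $\EE_j(\Delta_j+\Delta_{j+1})^2\le Ct_j^{-2}$. Lemma \ref{lem:exchange}, the bound $L_j\le L_j'+C|z_j|$ and Young's inequality yield
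\[
\EE_j\big|(\Delta_j+\Delta_{j+1})e_j\big|\le CL_j^{1/8}t_j^{-1}\le L_j'+Ct_j^{-8/7}+C|z_j|^{1/8}t_j^{-1}.
\]
By (ii), the second sum in \eqref{eq:dualbound} contributes at most $C$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $n=\rho T+O(\sqrt T)$ and $0<\alpha\le1$.
\begin{itemize}
\item[(a)] If $\varphi(z)=O(z^2)$ and $\psi(x)\le\frac a2x^2+C|x|^{2+\alpha}$ near $0$, then
\[
V^{(n)}(T,y)\ge\Phi T+\lambda n-\tfrac12a\Sigma^2\ln T-C .
\]
Without the condition on $\varphi$, this holds with $\EE\theta_0^2/(\mu\delta^2)$ in place of $\Sigma^2$.
\item[(b)] If $\psi(x)\le C\big((x^-)^2+|x|^{2+\alpha}\big)$ near $0$, then $V^{(n)}(T,y)\ge\Phi T+\lambda n-C$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1}. For small $|x|$ and any $\eps>0$ there is a cycle strategy which never exercises in $\cO$ and satisfies
\begin{equation}\label{eq:mix}
\EE_jN_j=(\rho+x)\mu,\qquad L_j\le\mu\psi(x)+\eps .
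\end{equation}
To see this, take $\lambda'\in\partial\Lambda(\rho+x)$; then $|\lambda'-\lambda|<\eta$. For small $\eps'>0$ the exercise rates $\rho_\pm$ of $\pi_{\lambda'\pm\eps'}$ satisfy $\rho_+\le\rho+x\le\rho_-$. Their payoff rates are $\Phi(\lambda')+\lambda'\rho_\pm+O(\eps')$. Choose between the two rules at time $\Theta_j$, using the second uniform variable, so that the mean exercise rate is $\rho+x$. The mean payoff rate is then $\Lambda(\rho+x)+O(\eps')$, which gives \eqref{eq:mix}.

\emph{Step 2}. We define the re-solving rule. In case (a) let $S\equiv0$. In case (b) the holder keeps a reserve of $S(t)$ rights, where $S(0)=0$ and
\[
S'(t)=t^{-1/2}\min(t,T/t)^{\alpha/8}.
\]
Then $S(T)\le C\sqrt T$, and for $t\ge1$ we have $S'(t)+S(t)/t\le Ct^{-3/8}$ and $|S''(t)|\le C/t$ almost everywhere.

No right is used before $\Theta_0$. If $n_j$ rights remain at $\Theta_j$, put
\[
x_j:=\frac{n_j-S(t_j)}{t_j}-\rho,\qquad\rho_j:=\rho+x_j+S'(t_j).
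\]
In cycle $j$ use the strategy of Step 1 with rate $\rho_j$ and $\eps=t_j^{-2}$. Call cycle $j$ \emph{long} if $\theta_j>\sqrt{t_j}$; in that case set $x_{j+1}:=x_j$ instead. Let $J$ be the first $j$ such that $|x_j|>\eta'$, or $t_j<t_*$, or cycle $j-1$ is long. Here $\eta'$ is a small constant and $t_*$ a large one. If $\Theta_0>\sqrt T$, put $J=0$ and $x_0=0$.

The holder abandons the rule at $\Theta_J$, or as soon as a cycle becomes long, or at time $\sqrt T$ if no date has been marked. She then uses the remaining rights in any admissible way. This is possible because $n_j/t_j$ stays in a compact subset of $(0,1/\delta)$ for $j<J$. For a long cycle, $N_j$ and $R_j$ still refer to the rule run to the end of the cycle.

\emph{Step 3}. On a cycle that is not long, $t_{j+1}\Delta_j=-(N_j-\rho_j\theta_j)+O(\theta_j^2/t_j)$, where $\Delta_j=x_{j+1}-x_j$. Hence on every cycle $j<J$,
\begin{equation}\label{eq:incr}
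|\Delta_j|\le C\theta_j/t_j,\qquad\Delta_j=-(N_j-\rho_j\theta_j)/t_j+O(\theta_j^3/t_j^2).
\end{equation}
Since $\EE_j[N_j-\rho_j\theta_j]=0$, Lemma \ref{lem:sum} applies.

By (i) and (R3), the rule is abandoned with at least $s\ge t_*$ units of time left with probability at most $Cs^{-2}$. Also $\EE\sum_{j<J}\theta_jI(\theta_j>\sqrt{t_j})\le C$. So the payoff, $n$ and $T$ differ from the corresponding sums over $j<J$ by terms bounded in $L^1$. As in \eqref{eq:total}, the expected payoff is at least
\begin{equation}\label{eq:low}
\Phi T+\lambda n-\EE\sum_{j<J}\mu\,\psi\big(x_j+S'(t_j)\big)-C .
\end{equation}

\emph{Step 4}. In case (a), $N_j-\rho_j\theta_j=\xi_j+e_j-x_j\theta_j$ and $L_j\le C(x_j^2+t_j^{-2})$. Lemma \ref{lem:exchange} and \eqref{eq:incr} give the condition in (iv) with $\omega=\Sigma^2$. Without the condition on $\varphi$ we use $|N_j-\rho_j\theta_j|\le\theta_j/\delta$ instead. Now (ii), (iv) and \eqref{eq:low} prove (a).

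In case (b), $x+S'(t)<0$ forces $|x|>S'(t)$. Hence
\[
\psi\big(x_j+S'(t_j)\big)\le C\big(x_j^4/S'(t_j)^2+|x_j|^{2+\alpha}+S'(t_j)^{2+\alpha}\big).
\]
The last two terms have bounded expected sums by (ii), because $(2+\alpha)(\frac12-\frac\alpha8)>1$. By (i), the indices with $t_j\in[s,2s)$ contribute at most $C\min(s,T/s)^{-\alpha/4}$ to the expected sum of the first term. The total over dyadic $s\in[1,T]$ is bounded.
\end{proof}

A concave function has a second-order Taylor expansion at almost every point. The next theorem therefore applies to almost every $\rho\in(0,\bar\rho)$.

\begin{theorem}\label{thm:price}
Let Assumption \ref{ass:1} hold, and let $\rho\in(0,\bar\rho)$ be such that
\begin{equation}\label{eq:taylor}
\Lambda(\rho+x)=\Lambda(\rho)+\lambda x+\tfrac12\Lambda''(\rho)x^2+o(x^2).
\end{equation}
Then, as $T\to\infty$ with $n=\rho T+O(\sqrt T)$,
\begin{equation}\label{eq:main}
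V^{(n)}(T,y)=T\Lambda(n/T)+\tfrac12\Sigma^2\Lambda''(\rho)\ln T+o(\ln T).
\end{equation}
If the remainder in \eqref{eq:taylor} is $O(|x|^{2+\alpha})$ for some $\alpha>0$, the error in \eqref{eq:main} is $O(1)$. The re-solving rule with $S\equiv0$ is optimal up to the same error. The same conclusions hold for $V^{(m,n)}$ with any $m\le n$ if $\lambda>0$, and for $V^{(n,m)}$ with any $m\ge n$ if $\lambda<0$.
\end{theorem}

\begin{proof}
We have $T\Lambda(n/T)=\Phi T+\lambda n+O(1)$. Suppose first that $\Lambda''(\rho)<0$. By \eqref{eq:dual}, Proposition \ref{prop:upper} applies with any $a\in(0,|\Lambda''(\rho)|)$, and Proposition \ref{prop:lower}(a) with any $a>|\Lambda''(\rho)|$. With the stronger remainder both apply with $a=|\Lambda''(\rho)|$.

If $\Lambda''(\rho)=0$, the upper bound $\Phi T+\lambda n+C$ follows from \eqref{eq:M}. The second statement of Proposition \ref{prop:lower}(a) applies with every $a>0$, and with $a=0$ under the stronger remainder.

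Finally, the prices of the other contracts lie between $V^{(n)}$ and $V^{(0,n)}$, or between $V^{(n)}$ and $V^{(n,\infty)}$.
\end{proof}

\subsection{Analysis of the swing put}\label{sec:put}

We now specialise to the one-factor model of \cite{Sch}, with price $e^{vY_t}$ for some $v>0$. Units are chosen so that the invariant law $\cN$ of $Y$ is standard normal.

\begin{ass}\label{ass:2}
$dY_t=-\kappa Y_t\,dt+\sqrt{2\kappa}\,dB_t$ and $g(y)=(K-e^{vy})^+$, with $0<K\le e^{v^2}$.
\end{ass}

The drift of the price vanishes at $e^{v^2}$, and the long-run mean price is $e^{v^2/2}$. Put $k:=v^{-1}\ln K\le v$ and $\LL:=\kappa(\partial_y^2-y\partial_y)$. With $\delta_k$ the Dirac mass at $k$, we have in the sense of distributions
\begin{equation}\label{eq:Lg}
\LL g=\kappa vK\delta_k-\gamma,\qquad\gamma(y):=\kappa v(v-y)e^{vy}I(y<k)\ge0 .
\end{equation}
The restriction on $K$ serves only to give $\gamma$ this sign. We denote by $H_x$ the hitting time of $x$.

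\subsubsection{Geometry of the stationary continuation set}

\begin{prop}\label{prop:geom}
Let $\lambda<K$. Then $\cC_\lambda=(b_\lambda,c_\lambda)$ with $-\infty<b_\lambda<k<c_\lambda\le\infty$, and $c_\lambda<\infty$ if and only if $\lambda<0$. Both endpoints are continuous in $\lambda$, as extended real numbers. Moreover $\ell:=\Phi-\LL h$ equals $(f+\gamma)I_{\cD_\lambda}$ for a smooth $f>0$. At a finite endpoint $u=u'=0$, and the second derivative of $u$ from inside $\cC_\lambda$ is positive.
\end{prop}

\begin{proof}
\emph{Step 1}. Exercising at those dates $i\delta$ at which $g(Y)>\lambda$ shows that
\begin{equation}\label{eq:grid}
\delta\Phi\ge\cN\big((g-\lambda)^+\big)>(-\lambda)^+ .
\end{equation}
By Proposition \ref{prop:stat}(b), the distribution $\ell$ is a non-negative measure that vanishes on $\cC_\lambda$. Its integral against the normal density is $\Phi>0$. Hence $f:=\Phi-\LL P_\delta h=P_\delta\ell$ is smooth and strictly positive, and
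\[
\LL u=f+\gamma-\ell-\kappa vK\delta_k .
\]
At a zero of the non-negative function $u$, the derivative cannot jump downwards. So $k\in\cC_\lambda$ and $\ell$ has no atoms. On a component of $\cC_\lambda$ not containing $k$ we would have $\LL u>0$, and Dynkin's formula up to the exit time would give $u<0$. Thus $\cC_\lambda$ is an interval $(b,c)$ containing $k$. The statements on $\ell$ and on the derivatives of $u$ now follow from the last display. If $b=-\infty$, then $\pi_\lambda$ collects no payoff and $\delta\Phi\le(-\lambda)^+$, contradicting \eqref{eq:grid}.

\emph{Step 2}. Put $\Gamma(x,s):=h(x)+\Phi s-P_sh(x)=\EE_x\int_0^s\ell(Y_t)\,dt$. Then
\begin{equation}\label{eq:Gamma}
u=\Gamma(\cdot,\delta)-g+\lambda .
\end{equation}
If $\lambda\ge0$ this is positive on $[k,\infty)$, so $c=\infty$. Let $\lambda=-\eps<0$. On $\cD_\lambda$ we have $\Gamma(\cdot,s)\le g+\eps$ for $s\le\delta$. The strong Markov property gives
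\begin{equation}\label{eq:cbound}
\eps<\Gamma(x,\delta)\le(K+\eps)\PP_x(H_b<\delta)+\eps\,\PP_x(H_c<\delta),\qquad k<x<c .
\end{equation}
If $c=\infty$, letting $x\to\infty$ gives a contradiction.

\emph{Step 3}. By Lemma \ref{lem:cont}, every compact subset of $\cC_\lambda$ lies in $\cC_{\lambda'}$ for $\lambda'$ near $\lambda$. Suppose an open subinterval of $\cD_\lambda$ lay in $\cC_{\lambda'}$ along a sequence $\lambda'\to\lambda$. Then $\ell$ would vanish on it, which is false. This proves continuity.
\end{proof}

It\^o's formula now identifies the compensator in \eqref{eq:M}. For any strategy,
\begin{equation}\label{eq:loss}
\begin{split}
\mathcal E_\lambda(t):={}&\EE\Big[\int_0^t\ell(Y_s)I(r_s=0)\,ds+\sum_{\tau_i<t}u(Y_{\tau_i})\Big]\\
={}&\Phi(\lambda)t-\EE\sum_{\tau_i<t}\big(g(Y_{\tau_i})-\lambda\big)+O(1).
\end{split}
\end{equation}

\begin{lemma}\label{lem:quad}
Fix $\lambda<K$ and write $(b,c)=\cC_\lambda$. There are $\eps_0,C>0$ with the following property. Let $0<\eps\le\eps_0$. Suppose that during $[0,t]$ a strategy exercises exactly when it is free and $Y_s\notin(\hat b_s,\hat c_s)$, where $\hat b_s\le k\le\hat c_s$ are adapted. Suppose also that one of the inequalities
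\[
\hat b_s\le b-\eps,\qquad\hat b_s\ge b+\eps,\qquad\hat c_s\ge c+\eps,\qquad\hat c_s\le c-\eps
\]
holds almost surely for all $s\le t$; the last two are considered only if $c<\infty$. Then $\mathcal E_\lambda(t)\ge\eps^2(t-C)/C$.
\end{lemma}

\begin{proof}
Take $\eps_0<(k-b)/2$ and cut $[0,t]$ into windows of length $4\delta$. In each window consider the event that, within the first $3\delta$, the path stays in $(b+\eps_0,k)$ for a time $\delta$ and then reaches $b$ before $k$. Its probability is bounded below, uniformly over the windows.

Under the first inequality the holder is free on arrival at $b$, and stays free until $Y$ leaves $(b-\eps,b+\eps)$. The expected time spent below $b$ before this exit, and within a further time $\delta$, is at least $\eps^2/C$. There $\ell\ge1/C$.

Under the second inequality the holder must exercise between the start of the stay and the arrival at $b+\eps$, inclusive. She does so at a point of $[b+\eps,k]$, where $u\ge\eps^2/C$ by Proposition \ref{prop:geom}.

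The other two cases are symmetric.
\end{proof}

For $b<k<c\le\infty$, let $\bar N(b,c)$ and $\bar R(b,c)$ be the long-run exercise rate and payoff rate of the rule of $\R\setminus(b,c)$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:smooth}
$\bar N$ and $\bar R$ are $C^\infty$ in $(b,c)$ for $c<\infty$, and $C^\infty$ in $b$ for $c=\infty$. In both cases $\partial_b\bar N>0$.
\end{lemma}

Let $\cO$ be a small interval centred at $k$. By induction on $i$, enlarging the exercise set of a rule can only advance its $i$-th exercise. So the number of exercises in a cycle is monotone in the exercise set, and
\begin{equation}\label{eq:W}
\PP(\text{cycle }0\text{ reaches }c\text{ but not }b)\le\mu\big(\bar N(b,c)-\bar N(b,\infty)\big)\le\delta^{-1}\EE[\theta_0;\text{cycle }0\text{ reaches }c].
\end{equation}
We define the \emph{critical load} by $\rho_c:=\bar N(b_0,\infty)$. It is the exercise rate chosen by a holder who has unlimited rights and no obligation.

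\begin{theorem}\label{thm:put}
Under Assumption \ref{ass:2}, $\Lambda'$ is a continuous decreasing bijection from $(0,1/\delta)$ to $(-\infty,K)$, with $\Lambda'(\rho_c)=0$. In particular $\bar\rho=1/\delta$. On $(0,1/\delta)\setminus\{\rho_c\}$ the function $\Lambda$ is $C^\infty$ and $\Sigma^2\Lambda''<0$. At every such load \eqref{eq:main} holds with error $O(1)$, and the re-solving rule is optimal up to $O(1)$.
\end{theorem}

\begin{proof}
Put $F_\lambda:=\bar R-\lambda\bar N$, and let $\lambda<0$. By \eqref{eq:loss} and Lemma \ref{lem:quad}, $F_\lambda$ attains its maximum $\Phi(\lambda)$ at $(b_\lambda,c_\lambda)$, with negative definite Hessian $A$. This point is continuous in $\lambda$, so it is smooth in $\lambda$ by the implicit function theorem. Differentiating,
\[
\Phi'(\lambda)=-\bar N(b_\lambda,c_\lambda),\qquad\Phi''(\lambda)=-\nabla\bar N\cdot A^{-1}\nabla\bar N>0 .
\]
For $0\le\lambda<K$ the same argument applies in the single variable $b$. It also shows that, for a small closed interval $U$ around $b_0$, the function
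\begin{equation}\label{eq:Phi0}
\Phi_0(\lambda):=\max_{b\in U}F_\lambda(b,\infty)
\end{equation}
is smooth in a two-sided neighbourhood of $0$, with $\Phi_0''(0)>0$. There $\Phi_0\le\Phi$, with equality for $\lambda\ge0$.

As $\lambda\uparrow0$ we have $b_\lambda\to b_0$ and $c_\lambda\to\infty$, so $\Phi'$ is continuous at $0$ by \eqref{eq:W}. By \eqref{eq:Gamma}, $g(b_\lambda)\ge\lambda$, so $b_\lambda\to-\infty$ as $\lambda\uparrow K$. Then $\delta\bar N(b_\lambda,\infty)\le\PP_\cN(\min_{[0,\delta]}Y\le b_\lambda)\to0$. As $\lambda\to-\infty$, the inequalities $-\lambda/\delta\le\Phi(\lambda)\le(K-\lambda)\bar N(b_\lambda,c_\lambda)$ show that the rate tends to $1/\delta$.

Thus $-\Phi'$ is a continuous decreasing bijection from $(-\infty,K)$ to $(0,1/\delta)$, and $\Lambda'$ is its inverse. Theorem \ref{thm:price} gives the rest.
\end{proof}

We write $b(\rho)$ and $c(\rho)$ for $b_\lambda$ and $c_\lambda$ at $\lambda=\Lambda'(\rho)$. No mixing is needed in \eqref{eq:mix} now. At each marked date the re-solving rule simply resets its continuation interval to $(b(n_j/t_j),c(n_j/t_j))$.

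\subsubsection{Convergence of the exercise boundaries}

For $T\ge(n-1)\delta$ let $G^{(n)}(T,\cdot):=g+P_\delta V^{(n-1)}(T-\delta,\cdot)$, with $G^{(1)}=g$. This is the value of the contract when the first right is used at once. We use the standard reduction (\cite[Thm.~2.1]{CT}, \cite[Lemma 3.1]{DK}):
\[
V^{(n)}(T,x)=\sup_{\tau\le T-(n-1)\delta}\EE_xG^{(n)}(T-\tau,Y_\tau).
\]
These functions are continuous, by induction. It is optimal to exercise, when free, as soon as $Y$ is outside $\cC^{(n)}(T):=\{x:V^{(n)}(T,x)>G^{(n)}(T,x)\}$, where $n$ and $T$ are the rights and the time remaining.

For the Black--Scholes model the next lemma is contained in \cite{DK}, and we follow that paper in deducing the interval structure from monotonicity.

\begin{lemma}\label{lem:mono}
If $1\le n'\le n$ and $T'\ge T$, then $\cC^{(n)}(T)\subset\cC^{(n')}(T')$. Moreover $\cC^{(n)}(T)=(b^{(n)}(T),c^{(n)}(T))$ with $-\infty\le b^{(n)}(T)\le k\le c^{(n)}(T)\le\infty$.
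\end{lemma}

\begin{proof}
Let $(\tau_i)$ be admissible for $(n,T)$. Let $(\tau_i')$ be admissible for $(n',T')$, with $\tau_1'=0$ and $\tau_i'=\infty$ for $i>n'$. Then $(\tau_i\wedge\tau_i')_{i\le n}$ is admissible for $(n,T)$ and starts at $0$, while $(\tau_i\vee\tau_i')_{i\le n'}$ is admissible for $(n',T')$. The combined payoff is unchanged. Hence
\[
V^{(n)}(T,\cdot)+G^{(n')}(T',\cdot)\le G^{(n)}(T,\cdot)+V^{(n')}(T',\cdot),
\]
which is the first claim.

The process $(G^{(n)}-g)(T-t,Y_t)$ is a supermartingale, because $V^{(n-1)}(T-t,Y_t)$ is one. By \eqref{eq:Lg}, $g(Y_t)$ is a supermartingale up to $H_k$. Suppose $x\ge k$ lies outside $\cC^{(n)}(T)$, and let $x'>x$. By the first claim $x$ remains in the stopping set as time passes. So the optimal stopping time from $x'$ is at most $H_x\le H_k$, and $V^{(n)}(T,x')\le G^{(n)}(T,x')$. The argument for $x'<x\le k$ is the same.
\end{proof}

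\begin{theorem}\label{thm:bdry}
Under Assumption \ref{ass:2}, if $T\to\infty$ and $n/T\to\rho\in(0,1/\delta)$, then
\[
b^{(n)}(T)\to b(\rho)\qquad\text{and}\qquad c^{(n)}(T)\to c(\rho).
\]
The limit $b(\rho)$ is finite. The limit $c(\rho)$ is finite if and only if $\rho>\rho_c$.
\end{theorem}

\begin{proof}
Let $\rho'\in(0,1/\delta)\setminus\{\rho_c\}$ and $\lambda'=\Lambda'(\rho')$. Consider a contract with horizon $T'$ and $\rho'T'+O(1)$ rights. By Theorem \ref{thm:put} and \eqref{eq:loss}, its optimal strategy satisfies
\begin{equation}\label{eq:small}
\mathcal E_{\lambda'}(t)=O(\ln T')\qquad\text{for all }t\le T'.
\end{equation}

First take $\rho'<\rho$ and the contract with $n$ rights and horizon $n/\rho'$. For a small constant $\eta>0$, throughout $[0,\eta T]$ its holder has between $1$ and $n$ rights and at least $T$ units of time left. By Lemma \ref{lem:mono} her continuation interval contains $\cC^{(n)}(T)$. If $b^{(n)}(T)\le b(\rho')-\eps$ for arbitrarily large $T$, Lemma \ref{lem:quad} contradicts \eqref{eq:small}. The upper endpoint is treated in the same way. Hence $\liminf b^{(n)}(T)\ge b(\rho')$ and $\limsup c^{(n)}(T)\le c(\rho')$.

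Next take $\rho'>\rho$ and the contract with $\lfloor\rho'T\rfloor$ rights and horizon $T$. Throughout $[0,\eta T]$ its holder has at least $n$ rights and at most $T$ units of time left. Her continuation interval is contained in $\cC^{(n)}(T)$. As before, $\limsup b^{(n)}(T)\le b(\rho')$, and $\liminf c^{(n)}(T)\ge c(\rho')$ provided $\rho'>\rho_c$.

Now let $\rho'\to\rho$ and use the continuity in Proposition \ref{prop:geom}. If $\rho\le\rho_c$, let $\rho'\downarrow\rho_c$ in the last inequality instead.
\end{proof}

\subsubsection{The critical load}

Let $w(\rho)$ be the long-run rate at which the stationary rule for load $\rho$ exercises above the strike, that is, gives up rights. For $n/T\to\rho>\rho_c$ we have $V^{(0,n)}/T\to\Phi(0)=\Lambda(\rho_c)$. Indeed, \eqref{eq:M} gives the upper bound, and contracts with fewer rights give the lower bound. Thus $\Lambda(\rho_c)-\Lambda(\rho)$ is the cost of the obligation per unit time.

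\begin{theorem}\label{thm:crit}
Let Assumption \ref{ass:2} hold and put $q:=e^{2\kappa\delta}$. As $x:=\rho-\rho_c\downarrow0$,
\begin{gather*}
c(\rho)^2\sim2\max\{1,q-1\}\ln(1/x),\qquad w(\rho)=x^{\max\{1,\,q-1\}+o(1)},\\
\Lambda(\rho_c)-\Lambda(\rho)=x^{\max\{2,\,q/(q-1)\}+o(1)} .
\end{gather*}
Let $n=\rho_cT+O(\sqrt T)$. If $q<2$, then $V^{(n)}(T,y)=T\Lambda(\rho_c)+O(1)$. If $q>2$, then $\Lambda''(\rho_c)$ exists and is negative, and
\[
V^{(n)}(T,y)=T\Lambda(\rho_c)+\tfrac12\Sigma^2\Lambda''(\rho_c)\ln T+O(1).
\]
\end{theorem}

\begin{proof}
Write $\eps=-\Lambda'(\rho)\downarrow0$, $b=b(\rho)\to b_0$ and $c=c(\rho)\to\infty$.

\emph{Step 1}. We locate the upper boundary. We have $Y_s=e^{-\kappa s}\big(Y_0+\tilde B(e^{2\kappa s}-1)\big)$ for a Brownian motion $\tilde B$. Apply \eqref{eq:cbound} at the point $c-1$. For large $c$ the downward drift gives $\PP_{c-1}(H_c<\delta)\le1/2$. Therefore
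\[
\eps\le C\,\PP\Big(\min_{[0,q-1]}\tilde B\le1-c+|b|\sqrt q\Big)=\exp\Big(-\frac{(1+o(1))c^2}{2(q-1)}\Big).
\]
Conversely, $u(c)=0$ and \eqref{eq:Gamma} give
\[
\eps=\Gamma(c,\delta)\ge\int_0^\delta\EE_c\big[\gamma(Y_s);\,b_0-2\le Y_s\le b_0-1\big]\,ds .
\]
Times $s$ close to $\delta$ yield the matching lower bound. Hence
\begin{equation}\label{eq:c}
c^2\sim2(q-1)\ln(1/\eps).
\end{equation}

\emph{Step 2}. Let $A_1$ be the event that cycle $0$ reaches $c$. Let $A_2$ be the event that it contains times $s\le s'\le s+\delta$ with $Y_s\ge c$ and $Y_{s'}\le b$. We claim that
\begin{equation}\label{eq:A}
\EE[\theta_0;A_1]\le\eps^{q-1+o(1)},\qquad\EE[\theta_0;A_2]\le\eps^{q+o(1)} .
\end{equation}
By (R3) the event $\{\theta_0>c^3\}$ is negligible, and $\nu\le C\cN$. So, up to a power of $c$, it suffices to bound the probabilities for the stationary process with $s\in[0,\delta]$.

We use the Borell--TIS inequality \cite[Thm.~2.1.1]{AT}. It implies that an almost surely bounded centred Gaussian process with variances at most $\varsigma^2$ exceeds a level $m\to\infty$ with probability at most $\exp(-(1+o(1))m^2/(2\varsigma^2))$. For $A_1$ we take the process $Y_s$, with $\varsigma^2=1$. For $A_2$ we take $Y_s-q^{-1/2}Y_{s'}$, which has variance at most $1-1/q$ and exceeds $c-O(1)$ on $A_2$. Now \eqref{eq:c} gives \eqref{eq:A}.

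For a lower bound, let the path leave $\cO$ upwards and reach a fixed higher level within time $\delta$, avoiding $b$. Let it then reach $c$ before returning to $\cO$, and finally return to $k$ and stay in $\cO'$ until a date is marked. The scale function of $Y$ has derivative $e^{y^2/2}$, so the middle step has probability at least $e^{-(1+o(1))c^2/2}$. The other steps have probabilities bounded below.

Put $W:=\bar N(b,c)-\bar N(b,\infty)$. The two bounds in \eqref{eq:W} hold for $\mu w$ as well as for $\mu W$. We conclude that
\begin{equation}\label{eq:w}
W=\eps^{q-1+o(1)},\qquad w=\eps^{q-1+o(1)} .
\end{equation}

\emph{Step 3}. We compare $x$ with $\eps$. We have $\Phi(-\eps)=\bar R(b,c)+\eps(\rho_c+x)$, and $\Phi(-\eps)\ge\Phi_0(-\eps)\ge\Phi(0)+\eps\rho_c+\eps^2/C$ by \eqref{eq:Phi0}. Lemma \ref{lem:quad} at $\lambda=0$ gives $\bar R(b,c)\le\Phi(0)-(b-b_0)^2/C$. Together these yield
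\[
\eps^2+(b-b_0)^2\le C\eps x .
\]
Hence $\eps\le Cx$ and $|x-W|=|\bar N(b,\infty)-\bar N(b_0,\infty)|\le C\sqrt{\eps x}$. So $x$ lies between two constant multiples of $W+\eps$. By \eqref{eq:w},
\[
\eps=x^{\max\{1,\,1/(q-1)\}+o(1)} .
\]
Substitution in \eqref{eq:c} and \eqref{eq:w} gives the first two formulae. Integration of $\Lambda'=-\eps$ gives the third.

\emph{Step 4}. Take $\varphi$ and $\psi$ at the load $\rho_c$, where $\lambda=0$. Let $q<2$. Then $q/(q-1)>2$, so $\psi(x)\le x^{2+\alpha}$ for some $\alpha>0$ and small $x>0$. For $x<0$ we have $\psi(x)\le Cx^2$, because $\Phi_0''(0)>0$. Proposition \ref{prop:lower}(b) gives the lower bound on the price, and \eqref{eq:M} gives the upper bound.

Let $q>2$. Outside $A_2$, the rules with continuation intervals $(b,c)$ and $(b,\infty)$ make the same exercises below the strike during the cycle. By \eqref{eq:A} and \eqref{eq:w},
\[
0\le\Phi(-\eps)-\Phi_0(-\eps)\le\bar R(b,c)-\bar R(b,\infty)+\eps W\le\eps^{q+o(1)} .
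\]
Thus $\varphi(z)=\frac12\Phi_0''(0)z^2+O(|z|^{2+\alpha})$ on both sides of $0$. We conclude by \eqref{eq:dual} and Theorem \ref{thm:price}.
\end{proof}

\begin{remark}
Above $\rho_c$ a marginal right is a liability of size $\eps$. The holder gives one up when the chance that the price falls to the lower boundary during the next refracting period is about $\eps$. The price is that high for a fraction of time of about $\eps^{q-1}$. She can also use more rights by raising the lower boundary, which adds a rate of order $\eps$. The first method dominates when $q<2$, that is, when $\delta$ is less than half of the half-life $\ln2/\kappa$ of the log-price. In that case surplus rights are so cheap to dispose of that, at the critical load, a small reserve of them removes the logarithmic cost.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
For $\alpha>0$ consider the map
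\[
F\mapsto\sup_\tau\EE_\cdot\big[e^{-\alpha\tau}(g-\lambda+e^{-\alpha\delta}P_\delta F)(Y_\tau)\big],
\]
with zero reward on $\{\tau=\infty\}$. It is a contraction in the supremum norm. Since $|Y_t^x-Y_t^y|\le e^{-\kappa t}|x-y|$, it preserves the bounded functions with Lipschitz constant at most $\mathrm{Lip}(g)/(1-e^{-\kappa\delta})$. Its fixed point $F_\alpha$ satisfies $0\le F_\alpha\le\|g-\lambda\|_\infty/(1-e^{-\alpha\delta})$.

By optimal stopping theory \cite[Sec.~2]{PS}, $F_\alpha$ dominates the gain function. Also $e^{-\alpha t}F_\alpha(Y_t)$ is a supermartingale, and a martingale up to the first contact with the gain function. Along a sequence $\alpha\to0$ we have $F_\alpha-F_\alpha(0)\to h$ locally uniformly and $\alpha F_\alpha(0)\to\Phi^*$, say. Dominated convergence gives (a) and the supermartingale property, with $\Phi^*$ in place of $\Phi$.

For small $\alpha$ there is no contact on the compact set $\{u\ge1/i\}\cap\{|x|\le i\}$. So $h(Y_t)-\Phi^*t$ is a martingale up to the exit from this set. Letting $i\to\infty$ and using quasi-left-continuity gives (b). The same passage to the limit proves the stability of (a) and (b).

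By the definition of $u$, an exercise causes no jump in $M$. The process $M$ is a martingale during each refracting period. It is a supermartingale while the holder is free, and under $\pi_\lambda$ it is a martingale then too. Finally, $u\ge0$, $u$ vanishes at the exercises of $\pi_\lambda$, and $\EE|Y_t|$ is bounded. Dividing by $t$ shows that $\Phi^*=\Phi(\lambda)$ and that $\pi_\lambda$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
The sequence $t_j$ decreases by at least $\delta$ at each step. So at most $Cs$ indices have $t_j\in[s,2s)$, and $\sum_{t_j\ge s}t_j^{-1-\alpha}\le C_\alpha s^{-\alpha}$ for every $\alpha>0$.

(i) We may assume $s\le T$. Stop $x$ at $J$ or at the first $j$ with $t_j<s$. Its total drift is at most $C/s$. By the Burkholder--Rosenthal inequality \cite[Thm.~2.11]{HH}, the fourth moment of the maximum of its martingale part is at most $C\EE(\sum\EE_j\Delta_j^2)^2+C\EE\sum\Delta_j^4\le Cs^{-2}$.

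(ii) By (i) and Jensen's inequality, the indices with $t_j\in[s,2s)$ contribute at most $Cs^{-\alpha/2}$. Sum over dyadic $s$.

(iii) We have $t_J^-\le\Theta_0+\sum_{j<J}(\theta_j-t_j)^+$ and $\EE_j(\theta_j-t_j)^+\le Ct_j^{-2}$. This proves the first claim. From $t_j\le(1+\theta_j)(t_{j+1}\vee1)$ we obtain
\[
\Big|\frac{\theta_j}{t_j}-\ln\frac{t_j}{t_{j+1}\vee1}\Big|\le\frac{C\theta_j^3}{t_j^2}.
\]
Sum over $j<J$, and use $\EE_j\theta_j=\mu$ and $\EE\ln(t_0\vee1)=\ln T+O(1)$.

(iv) Expanding the product $(x_j+\Delta_j)^2(t_j-\theta_j)$ gives
\[
\EE_j[x_{j+1}^2t_{j+1}]-x_j^2t_j\le-\mu x_j^2+t_j\EE_j\Delta_j^2+C|x_j|t_j^{-1}.
\]
Sum over $j<J$. Since $x_0^2t_0\le C$ and $-x_J^2t_J\le t_J^-$, the claim follows from (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We treat $c<\infty$; for $c=\infty$ omit the upper half-line. The positions of $Y$ at successive exercises form a Markov chain on $(-\infty,b]\cup[c,\infty)$. Write its points as $b-s$ or $c+s$ with $s\ge0$, so that the state space no longer depends on $(b,c)$. From $x$, the chain draws a normal variable with mean $e^{-\kappa\delta}x$ and variance $1-e^{-2\kappa\delta}$. If this falls in $(b,c)$, it is moved to $b$ or $c$ with the exit probabilities of $Y$, which are smooth in all variables.

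Let the transition operator $\Pi_{b,c}$ act on functions with norm $\sup|F|/(1+s)$. In the new coordinates its density is a Gaussian function of an argument that is affine in $(b,c)$. So all derivatives of the density in $(b,c)$ define bounded operators, locally uniformly. The weights of the two atoms have derivatives bounded uniformly in $s$. Hence $(b,c)\mapsto\Pi_{b,c}$ is $C^\infty$ in operator norm.

The density is positive and $\Pi_{b,c}(1+s)\le e^{-\kappa\delta}(1+s)+C$. By \cite[Thm.~16.0.1]{MT}, the powers of $\Pi_{b,c}$ converge geometrically in operator norm to the projection given by the invariant law $m_{b,c}$. Thus $1$ is a simple isolated eigenvalue, and the resolvent formula for its projection shows that $m_{b,c}$ is $C^\infty$ as a linear functional. The payoff $g$ and the mean time $\bar t\ge\delta$ to the next exercise are $C^\infty$ functions of $(b,c)$ with values in the same space. Therefore $\bar N=1/m_{b,c}(\bar t\,)$ and $\bar R=\bar N\,m_{b,c}(g)$ are $C^\infty$.

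It remains to show $\partial_b\bar N>0$. Replacing $b$ by $b+\eps$ never lowers the number of exercises in a cycle. It raises this number if the cycle stays in $(b,c)$ and reaches $b+\eps$. That event has probability at least $\eps/C$. Indeed, with probability bounded below the path reaches $b+\eps$ within time $\delta$ and before $c$. With probability at least $\eps/C$ it then returns to $k$ before $b$. With probability bounded below it then stays in $\cO'$ until a date is marked.
\end{proof}

\end{document}
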